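# Bandit Routing on Simple Paths in Arbitrary Directed Graphs in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online routing with end-to-end feedback. In each round, a player picks a simple path in a directed graph with $n$ vertices and observes only its total cost. Known efficient algorithms need an acyclic graph, permission to revisit vertices, or a spanning set of paths that is NP-hard to find. We give algorithms for every directed graph that run in time $n^{O(\log(nT))}$. Their regret is $\tilde O(\mathrm{poly}(n)\,T^{2/3})$ against an adaptive adversary and $\tilde O(\mathrm{poly}(n)\sqrt T)$ under stochastic costs. To our knowledge, every earlier method with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ for this problem takes time exponential in $n$. The main tool is a deterministic procedure that finds a nearly shortest path from approximate lengths of simple paths alone.

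## 1 Introduction

In the bandit shortest path problem (Awerbuch and Kleinberg, 2004; McMahan and Blum, 2004), a player repeatedly sends a packet from a source to a destination. The edge delays are unknown and change over time, and the player learns only the total delay of the chosen route. This problem was one of the original motivations for linear bandits, and it is well understood on acyclic graphs.

However, networks have cycles, and routes are normally required to be loop-free. With this requirement, the standard algorithms are no longer efficient. They estimate the edge costs by exploring paths that span the action set, and in a directed graph it is NP-hard even to decide whether a given edge lies on a simple source–destination path. Yet for nonnegative costs, both the offline and the full-information problems are solvable in polynomial time. This raises the question of whether bandit feedback makes loop-free routing NP-hard.

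We show that it does not, unless NP has randomized quasi-polynomial-time algorithms. The player needs only those paths that could improve on the ones it already knows, and *nonnegativity of the costs makes such paths easier to find*. For any directed graph with $n$ vertices and $m$ edges, we prove the following.

- Against an adaptive adversary, regret $\tilde O(m^{4/3}n^{11/3}T^{2/3})$ is attainable with high probability in time $n^{O(\log(nT))}$ (Theorem 1 and Corollary 1).
- A path within $\Delta$ of the shortest can be found in time $n^{O(\log(n+1/\Delta))}$ from approximate lengths of simple paths (Theorem 2). The error allowed in each length grows with the suboptimality of the path.
- Under stochastic costs, regret $\tilde O(mn^5\sqrt T)$ is attainable in time $n^{O(\log(nT))}$ (Theorem 3). The dependence on $T$ is optimal up to logarithmic factors.

We do not obtain polynomial running time, nor the $\sqrt T$ rate for adversarial costs.

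### 1.1 Overview

Section 2 states the problem. Section 3 reduces adversarial routing to a search problem, and Section 4 analyzes the reduction. Section 5 solves the search problem and contains the main new argument. Section 6 treats stochastic costs. The full proofs of the theorems are in the appendices.

### 1.2 Related work

**Online Shortest Paths.** Awerbuch and Kleinberg (2004) obtain $T^{2/3}$ regret in polynomial time, but on graphs with cycles their player uses walks that may repeat vertices. Erasing the loops of a walk changes the observed cost, which biases the estimates. György et al. (2007), Abernethy et al. (2008), Maiti et al. (2025) and Kontogiannis et al. (2026) give efficient routing algorithms for acyclic graphs. General graphs can be handled in polynomial time if the player sees all edge costs (Kalai and Vempala, 2005) or the cost of each edge it uses (Neu and Bartók, 2013).

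**General Linear Bandits.** Exponential weights gives $\mathrm{poly}(n)\sqrt T$ regret for our problem (Dani et al., 2007; Cesa-Bianchi and Lugosi, 2012), in exponential time. Hazan and Karnin (2016) and Ito et al. (2019) give efficient algorithms when every linear function can be minimized over the action set. For simple paths, that task includes the longest path problem.

**Restricted Optimization Oracles.** The closest results are those of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018). They obtain $T^{2/3}$ regret from an oracle that accepts only nonnegative costs, provided that a barycentric spanner of the action set is *given*. Kakade et al. (2009) show that the oracle alone is insufficient in general. For simple paths, finding a spanner is NP-hard (Proposition 1). We reach the same rate in $T$ without one.

**Techniques.** Running gradient descent on infeasible points while playing feasible points that dominate them is due to Kakade et al. (2009). We restart a learner on a relaxed action set whenever a determinant doubles, as in Hutchinson et al. (2024), who build on the rare updates of Abbasi-Yadkori et al. (2011). Recursion on the two halves of an unknown path goes back to Savitch (1970), and Chekuri and Pál (2005) use it for walks in directed graphs. Our search procedure must in addition embed each subproblem in a simple source–destination path, since nothing else can be measured.

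### 1.3 Notation

The notation $\tilde O(\cdot)$ hides logarithmic factors, and $\|x\|_A=\sqrt{x^\top Ax}$. All paths are simple, and a single vertex counts as a path. In inner products, a path stands for its edge indicator vector. In set operations, it stands for its vertex set. We write $K[u,v]$ for the part of a path $K$ from $u$ to $v$, and we denote concatenation by juxtaposition. Running times count arithmetic operations, and we treat a projection onto an explicitly given convex set as a polynomial-time step.

## 2 Problem Setup

The player knows a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, a source $s$ and a destination $d\ne s$. There are no parallel edges, and every vertex is reachable from $s$. Let $\mathcal P$ be the set of simple paths from $s$ to $d$.

In each round $t\in\{1,\dots,T\}$, an adversary chooses $f_t\in\mathbb R^E$ based on the previous rounds, and the player simultaneously chooses $x_t\in\mathcal P$. The player observes only $\ell_t=\langle f_t,x_t\rangle$. The regret is
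$$
\mathrm{Reg}_T=\sum_{t=1}^T\langle f_t,x_t-x^\star\rangle,\qquad x^\star\in\arg\min_{x\in\mathcal P}\sum_{t=1}^T\langle f_t,x\rangle .
$$

**Assumption 1 (Nonnegative bounded costs).** For all $t$, $f_t\in[0,1]^E$.

If negative costs were allowed, the offline problem would already be NP-hard. Even under Assumption 1, the usual first step of a linear bandit algorithm is intractable.

**Proposition 1.** *It is NP-hard to compute a subset of $\mathcal P$ with the same linear span as $\mathcal P$.*

*Proof.* Deciding whether a directed graph has vertex-disjoint paths from $s$ to $u$ and from $v$ to $d$ is NP-complete (Fortune et al., 1980). Add a vertex $w$ and the edges $(u,w)$ and $(w,v)$. The two paths exist exactly when some member of $\mathcal P$ uses $(u,w)$. This holds exactly when some member of a spanning subset uses it. ∎

## 3 Algorithm

Our algorithm for adversarial costs is *Audited Flow Descent* (AFD), shown in Algorithm 1. It learns only in the directions covered by a list of known paths. A search procedure $\mathcal S$ checks after every round whether this list is adequate. Section 3.1 describes AFD, and Section 3.2 states what it needs from $\mathcal S$.

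Let $\mathcal Y\subseteq\mathbb R_+^E$ be the set of unit flows from $s$ to $d$, including flows that contain cycles.

---

**Algorithm 1: Audited Flow Descent**

**Input:** search procedure $\mathcal S$ and parameters $\lambda,\gamma,\eta,\Delta$.

Pick any $q_1\in\mathcal P$. For phases $j=1,2,\dots$, until $T$ rounds have been played:

1. Set $A_j=\lambda I+\sum_{i\le j}q_iq_i^\top$ and $\mathcal Y_j=\{y\in\mathcal Y:\|y\|_{A_j^{-1}}\le1\}$.
2. Set $\hat F=0$ and $y_t=q_1$, where $t$ is the current round.
3. Decompose $y_t$ into a distribution over $\mathcal P$, with mean $z_t$, plus a nonnegative circulation.
4. With probability $1-\gamma$, play $x_t$ from this distribution and set $g_t=0$. Otherwise, play $x_t$ uniformly from $\{q_1,\dots,q_j\}$ and set $g_t=(j/\gamma)\,\ell_tA_j^{-1}x_t$.
5. Set $\hat F\leftarrow\hat F+g_t$ and $y_{t+1}=\arg\min_{y\in\mathcal Y_j}\|y-y_t+\eta A_jg_t\|_{A_j^{-1}}$. Increment $t$.
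6. Run $\mathcal S(\Delta)$, answering each query $P\in\mathcal P$ with $\langle\hat F,P\rangle/T$.
7. If $\mathcal S$ queries a path $P\notin\mathcal Y_j$, abort it, set $q_{j+1}=P$ and start the next phase. Otherwise, return to line 3.

---

### 3.1 Details on AFD

**Phase Initialization (lines 1–2).** The set $\mathcal Y_j$ consists of flows whose cost can be estimated by playing $q_1,\dots,q_j$. It contains these paths, but it need not contain $x^\star$.

**Update in Each Round (lines 3–5).** The algorithm runs online gradient descent (Zinkevich, 2003) on $\mathcal Y_j$. Removing cycles gives $z_t\le y_t$ coordinatewise, so it cannot increase the cost. It also introduces no bias, because the estimates come only from the listed paths.

**Phase Termination (lines 6–7).** The search procedure is run on the estimated cumulative costs of the phase. If it finishes, then $\mathcal Y_j$ contains a path that is nearly optimal in all of $\mathcal P$. If it is aborted, the new path at least doubles $\det A_j$, which can happen only $O(m\log(nT))$ times.

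### 3.2 Requirements of the Search Procedure $\mathcal S$

For $f\in[0,1]^E$, let $f^\star=\min_{P\in\mathcal P}\langle f,P\rangle$ and $\mathrm{gap}_f(P)=\langle f,P\rangle-f^\star$.

**Definition 1 (Robust search).** A search procedure is a deterministic algorithm that receives $G,s,d$ and $\Delta>0$. It queries paths $P\in\mathcal P$, receives a real answer $\theta(P)$ to each query, and returns one of the queried paths. For $\kappa\in(0,1]$, it is *$\kappa$-robust* if the following holds for every $f\in[0,1]^E$. Whenever all answers satisfy
$$
|\theta(P)-\langle f,P\rangle|\le\kappa\,(\Delta+\mathrm{gap}_f(P)),\tag{1}
$$
the returned path has $\mathrm{gap}_f$ at most $\Delta$.

Querying every path gives a robust procedure with exponential running time. Section 5 gives one with quasi-polynomial running time.

## 4 Analysis

Fix $\delta\in(0,1)$ and set
$$
N=m\log_2(1+nT^3),\qquad \Lambda=\log\frac{6N}{\delta},\qquad \gamma=\Big(\frac{N^4\Lambda}{\kappa^2T}\Big)^{1/3},
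$$
$$
\lambda=\frac1{mT^2},\qquad \eta=\frac{\sqrt{\gamma/T}}{Nn},\qquad \Delta=\frac{4n\gamma}{N}.
$$
We assume $\gamma<1$, since otherwise every player satisfies the bound below.

**Theorem 1.** *If $\mathcal S$ is $\kappa$-robust, then with probability at least $1-\delta$, AFD satisfies*
$$
\mathrm{Reg}_T\le21\,n\gamma T=21\,n\,(N^2/\kappa)^{2/3}\Lambda^{1/3}\,T^{2/3}.
$$

The proof is in Appendix A. There are at most $N$ phases. Let $I_j$ be the set of rounds of phase $j$ in which $\mathcal S$ finishes, which is all of them except possibly the last. Let $P_j$ be the path returned in the last round of $I_j$, and omit phases with $I_j=\emptyset$ from the sums below. Then
$$
\mathrm{Reg}_T\le\underbrace{Nn+\sum_t\langle f_t,x_t-z_t\rangle}_{\text{Term I}}
+\underbrace{\sum_j\sum_{t\in I_j}\langle f_t,z_t-P_j\rangle}_{\text{Term II}}
+\underbrace{\sum_j\sum_{t\in I_j}\langle f_t,P_j-x^\star\rangle}_{\text{Term III}}.\tag{2}
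$$
The following three lemmas hold on a common event of probability at least $1-\delta$.

**Lemma 1 (Cost of Exploration).** *Term I is at most $5n\gamma T$.*

**Lemma 2 (Flow Regret).** *Term II is at most $12n\gamma T$.*

**Lemma 3 (Search Error).** *Term III is at most $4n\gamma T$.*

The first two follow from concentration and the gradient descent bound. Lemma 3 is the only step that involves $x^\star$. It needs no estimate of the cost of $x^\star$, because Definition 1 asks for accuracy only on the queried paths.

## 5 A Quasi-Polynomial Search Procedure

To measure a path between two inner vertices, we need a way in from $s$ and a disjoint way out to $d$. A *frame* records both. It is a triple $\Phi=(L,U,R)$ in which

- $L$ is a path from $s$ to a vertex $a$,
- $R$ is a path from a vertex $b$ to $d$, with $L\cap R=\emptyset$,
- $U\subseteq V\setminus(L\cup R)$.

A *route* of $\Phi$ is a path $K$ from $a$ to $b$ whose interior vertices lie in $U$. Then $LKR\in\mathcal P$, and querying $K$ means querying $LKR$.

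The recursive procedure $\mathrm{Route}(\Phi,h,M)$ in Algorithm 2 tries to come within $M$ of a shortest route that has at most $2^h$ edges. It is called only on frames that have a route.

**Repairing a Route.** Within a call $\mathrm{Route}(\Phi,h,M)$, we define two operations for a route $K$ and a vertex $z\in K$:
$$
\mathrm{Head}(K,z)=\mathrm{Route}\big((L,\ U\setminus K[z,b],\ K[z,b]R),\ h-1,\ M/10\big)\;K[z,b],
$$
$$
\mathrm{Tail}(K,z)=K[a,z]\;\mathrm{Route}\big((LK[a,z],\ U\setminus K[a,z],\ R),\ h-1,\ M/10\big).
$$
By convention, $\mathrm{Head}(K,a)=\mathrm{Tail}(K,b)=K$, with no recursive call. Each operation keeps one end of $K$ and recomputes the other, so the result is again a route of $\Phi$. Let
$$
\mathrm{Repair}(K)=\{\mathrm{Tail}(K',z'):\ z\in K,\ K'=\mathrm{Head}(K,z),\ z'\in K'\}.
$$
This set takes at most $2n^2$ recursive calls to compute. It contains $K$, every $\mathrm{Head}(K,z)$ and every $\mathrm{Tail}(K,z)$.

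**Growing Ears.** The procedure maintains the union $Z$ of the routes it has *kept*. It looks for ears, meaning paths that leave $Z$ and later return to it. It completes each ear to a route, repairs that route, and keeps the best result that contains a new vertex.

---

**Algorithm 2: $\mathrm{Route}(\Phi,h,M)$, with $\Phi=(L,U,R)$**

Each route is queried when it is first placed in $\mathcal C$ or $\mathcal D$, and its answer is stored.

1. If $h=0$ or $M\ge n$, return a route with the fewest edges.
2. Set $K=\mathrm{Route}(\Phi,h,1.1M)$, $Z=\emptyset$ and $\mathcal C=\emptyset$.
3. *Keep* $K$: set $K_u=K$ for each $u\in K\setminus Z$, set $Z\leftarrow Z\cup K$, and add $\mathrm{Repair}(K)$ to $\mathcal C$. Set $\mathcal D=\emptyset$.
4. For each $(u,v)\in Z\times Z$, let $P=K_u[a,u]$ and $Q=K_v[v,b]$.
   - (a) If $P\cap Q\neq\emptyset$, let $y$ be the first vertex of $P$ that lies on $Q$. Add $P[a,y]\,Q[y,b]$ to $\mathcal C$.
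   - (b) Otherwise, for each edge $e=(u,u')$ with $u'\in U\setminus Z$, let $\Phi'=(LPe,\ U\setminus(Z\cup\{u'\}),\ QR)$. If $\Phi'$ has a route, set $J=\mathrm{Route}(\Phi',h,1.1M)$ and add $\mathrm{Repair}(PeJQ)$ to $\mathcal D$.
5. Add $\mathcal D$ to $\mathcal C$. If some member of $\mathcal D$ has a vertex outside $Z$, let $K$ be such a member with the smallest answer, and return to line 3.
6. Return a member of $\mathcal C$ with the smallest answer.

---

Let $H=\lceil\log_2n\rceil$. The procedure $\mathrm{EarSearch}(\Delta)$ calls $\mathrm{Route}\big((s,V\setminus\{s,d\},d),H,\Delta\big)$, queries the result and returns it.

**Analysis.**

**Theorem 2.** *EarSearch is $\kappa$-robust for $\kappa=1/(700n^4)$. It runs in time $n^{O(\log(n+1/\Delta))}$ for arbitrary answers.*

The proof is in Appendix B, and its idea is as follows. Shift the costs by vertex potentials so that they stay nonnegative and a shortest path costs zero. Suppose that every route we find costs about $M$ or more.

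If a kept route meets the first half of the shortest path, then its head can be repaired at almost no cost. Its tail must therefore cost about $M$. The symmetric statement holds for the second half. For kept routes, which cost little more than $M$, this has two consequences.

- They all avoid the midpoint of the shortest path, since a route through it would pay about $M$ twice.
- Their heads into the first half and their tails out of the second half are cheap. Such a head and tail must be *disjoint*, since splicing them would give a cheap route.

The costs thus provide the disjoint paths needed for a frame around the midpoint. A less accurate recursive call in this frame finds an ear, and repairing it gives another route of cost close to $M$ with a new vertex. So $Z$ grows forever, which is impossible.

AFD uses $\Delta\ge T^{-1/3}$, so Theorems 1 and 2 give the following.

**Corollary 1.** *On every directed graph, AFD with EarSearch runs in time $n^{O(\log(nT))}$. With probability at least $1-\delta$, its regret is $\tilde O(m^{4/3}n^{11/3}T^{2/3})$.*

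Theorem 2 also applies to fixed costs measured without noise.

**Corollary 2.** *For unknown edge costs in $\{0,\dots,W\}$ with $W\ge1$, a shortest path can be found in time $n^{O(\log(nW))}$ from the exact lengths of at most $m$ paths in $\mathcal P$.*

*Proof.* Divide the costs by $W$ and run $\mathrm{EarSearch}(1/(2W))$. Measure a queried path only if it lies outside the span of the paths already measured. Answer all other queries by linearity. ∎

## 6 Extension to Stochastic Costs

### 6.1 Problem Setup

**Assumption 2 (Stochastic costs).** The vectors $f_t\in[0,1]^E$ are i.i.d. with an unknown mean $f$.

We bound the pseudo-regret $\mathrm{Reg}^{\mathrm{stoch}}_T=\sum_t\mathrm{gap}_f(x_t)$. Condition (1) allows poor paths to be measured coarsely, so the player can afford to answer queries by playing the queried paths. Define
$$
\Sigma_t=nI+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \hat f_t=\Sigma_t^{-1}\sum_{\tau<t}\ell_\tau x_\tau,\qquad w_t(P)=\beta\|P\|_{\Sigma_t^{-1}},
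$$
where $\beta=\frac n2\sqrt{2\log(1/\delta)+m\log(1+T)}+\sqrt{nm}$.

---

**Algorithm 3: Search with measurements on demand**

Pick any $P_0\in\mathcal P$. The index $t$ always denotes the current round. For $k=1,2,\dots$, stopping as soon as $T$ rounds have been played:

1. Set $\Delta_k=n2^{-k}$. While $w_t(P_{k-1})>\Delta_k$, play $P_{k-1}$.
2. Set $B_k=\langle\hat f_t,P_{k-1}\rangle+w_t(P_{k-1})$.
3. Set $P_k=\mathrm{EarSearch}(\Delta_k)$. On each query $P$, play $P$ while
$$w_t(P)>\kappa\max\{\Delta_k,\ \langle\hat f_t,P\rangle-w_t(P)-B_k\},$$
and then answer $\langle\hat f_t,P\rangle$.

---

### 6.2 Regret Guarantees

**Theorem 3.** *Let Assumption 2 hold and let $\kappa=1/(700n^4)$. Algorithm 3 runs in time $n^{O(\log(nT))}$. With probability at least $1-\delta$,*
$$
\mathrm{Reg}^{\mathrm{stoch}}_T\le\frac{10\beta}{\kappa}\sqrt{mT\log(1+T)}=\tilde O(mn^5\sqrt T).
$$
*On the same event, if every suboptimal path has gap at least $\mu>0$, then*
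$$
\mathrm{Reg}^{\mathrm{stoch}}_T\le\frac{98\beta^2m\log(1+T)}{\kappa^2\mu}.
$$

The proof is in Appendix C. A graph with two internally disjoint paths contains a two-armed bandit, so the worst-case order $\sqrt T$ cannot be improved (Auer et al., 2002).

## 7 Future Work

The main remaining question is whether robust search is possible in polynomial time with $\kappa=1/\mathrm{poly}(n)$. Such a procedure would make both of our bandit algorithms polynomial-time. It also remains open whether $\sqrt T$ regret against adversarial costs is attainable in subexponential time.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
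- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC, 2004.
- N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. J. Comput. Syst. Sci., 2012.
- C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NeurIPS, 2007.
- S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. Theor. Comput. Sci., 1980.
- D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
- A. György, T. Linder, G. Lugosi, G. Ottucsák. The on-line shortest path problem under partial monitoring. JMLR, 2007.
- E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
- E. Hazan, Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. JMLR, 2016.
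- S. Hutchinson, T. Chen, M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.
- S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
- S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. SIAM J. Comput., 2009.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- A. Kontogiannis, V. Pollatos, P. Mertikopoulos, I. Panageas. Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087, 2026.
- A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. COLT, 2025.
- H. B. McMahan, A. Blum. Online geometric optimization in the bandit setting against an adaptive adversary. COLT, 2004.
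- G. Neu, G. Bartók. An efficient algorithm for learning with semi-bandit feedback. ALT, 2013.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci., 1970.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proof of Theorem 1 (Adversarial Costs)

### A.1 Notation

Let $\mathbb E_t$ denote expectation given $f_t$ and everything before round $t$. Set
$$
\rho=4Nn\sqrt{T\Lambda/\gamma}.
$$
The choice of $\gamma$ gives $\rho=\kappa\Delta T$, and hence $N\rho\le4n\gamma T$. We have $N,\Lambda\ge1$. Also, $\gamma<1$ implies $T\ge\Lambda$, and therefore $\gamma T\ge\Lambda^{1/3}T^{2/3}\ge\Lambda$. By Lemma 5 below, there are at most $N$ phases.

### A.2 High probability events

**Lemma 4.** *With probability at least $1-\delta$, all of the following hold.*

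*(i) For every phase $j$ and every initial segment $I$ of its rounds,*
$$
\Big\|\sum_{t\in I}(g_t-f_t)\Big\|_{A_j}\le\rho\qquad\text{and}\qquad\Big|\sum_{t\in I}\langle g_t-f_t,y_t\rangle\Big|\le\rho .
$$
*(ii) At most $3\gamma T$ rounds take the exploration branch of line 4.*

*(iii) $\sum_t\langle f_t,x_t-z_t\rangle\le n\gamma T+n\sqrt{T\Lambda/2}$.*

*Proof.* In phase $j$,
$$
\mathbb E_tg_t=A_j^{-1}\sum_{i\le j}q_iq_i^\top f_t=f_t-\lambda A_j^{-1}f_t .
$$
The bias therefore satisfies $\|\mathbb E_tg_t-f_t\|_{A_j}\le\sqrt{\lambda m}=1/T$.

Since $\|q_i\|_{A_j^{-1}}\le1$ and $\ell_t\le n$, we have $\|g_t\|_{A_j}\le Nn/\gamma$ and $\mathbb E_t\|g_t\|_{A_j}^2\le N^2n^2/\gamma$. Condition on the history at the start of phase $j$. Apply Lemma 6 in the norm $\|\cdot\|_{A_j}$ to the differences $g_t-\mathbb E_tg_t$, set to zero after the phase ends. We may take $\nu=2Nn/\gamma$ and $\sigma^2=TN^2n^2/\gamma$. Except with probability $2e^{-\Lambda}$, all partial sums have norm at most
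$$
\sqrt2\,Nn\sqrt{T\Lambda/\gamma}+\tfrac43Nn\Lambda/\gamma\le\tfrac34\rho ,
$$
where we used $\Lambda/\gamma\le T$. The total bias is at most $1\le\rho/4$, which proves the first bound in (i).

The flow $y_t$ is determined before round $t$ and satisfies $\|y_t\|_{A_j^{-1}}\le1$. The same argument applied to $\langle g_t-\mathbb E_tg_t,y_t\rangle$ therefore proves the second bound.

By the Chernoff bound, (ii) fails with probability at most $e^{-\gamma T}\le e^{-\Lambda}$. We also have $\ell_t\in[0,n]$ and $\mathbb E_t\ell_t\le\langle f_t,z_t\rangle+n\gamma$. By the Azuma–Hoeffding inequality, (iii) fails with probability at most $e^{-\Lambda}$. The total failure probability is at most $(4N+2)e^{-\Lambda}\le\delta$. ∎

We work on this event in A.3–A.6.

### A.3 Term I (Cost of Exploration)

*Proof of Lemma 1.* By (iii), Term I is at most
$$
n\gamma T+n\sqrt{T\Lambda/2}+Nn\le n\gamma T+\rho\le5n\gamma T.\qquad∎
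$$

### A.4 Term II (Flow Regret)

*Proof of Lemma 2.* The path $P_j$ was queried in a run that finished, so $P_j\in\mathcal Y_j$. Projection onto $\mathcal Y_j$ does not increase the distance to $P_j$. Hence
$$
\|y_{t+1}-P_j\|^2_{A_j^{-1}}\le\|y_t-P_j\|^2_{A_j^{-1}}-2\eta\langle g_t,y_t-P_j\rangle+\eta^2\|g_t\|_{A_j}^2 .
$$
The set $\mathcal Y_j$ has diameter at most $2$ in the norm $\|\cdot\|_{A_j^{-1}}$. Summing and using (ii) gives
$$
\sum_{t\in I_j}\langle g_t,y_t-P_j\rangle\le\frac2\eta+\frac\eta2\cdot3\gamma T\cdot\frac{N^2n^2}{\gamma^2}=\frac72Nn\sqrt{T/\gamma}\le\rho .
$$
By (i), replacing $g_t$ with $f_t$ changes the left side by at most $2\rho$. Since $f_t\ge0$ and $z_t\le y_t$, it follows that $\sum_{t\in I_j}\langle f_t,z_t-P_j\rangle\le3\rho$. Summing over the phases gives $3N\rho\le12n\gamma T$. ∎

### A.5 Term III (Search Error)

*Proof of Lemma 3.* Let $f=\frac1T\sum_{t\in I_j}f_t\in[0,1]^E$. In the last round of $I_j$, every queried path lies in $\mathcal Y_j$. By (i) and the Cauchy–Schwarz inequality, every answer is within $\rho/T=\kappa\Delta$ of $\langle f,P\rangle$. Thus (1) holds, and $\mathrm{gap}_f(P_j)\le\Delta$. In particular,
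$$
\sum_{t\in I_j}\langle f_t,P_j-x^\star\rangle\le\Delta T .
$$
Summing over the phases gives $N\Delta T=4n\gamma T$. ∎

### A.6 Completing the proof

At most $N$ rounds lie outside $\bigcup_jI_j$, and each of them has $\langle f_t,z_t-x^\star\rangle\le n$. This proves (2). Lemmas 1–3 then give $\mathrm{Reg}_T\le(5+12+4)n\gamma T$. ∎

### A.7 Side lemmas

**Lemma 5 (Number of Phases).** *There are at most $N$ phases.*

*Proof.* Each phase contains a round, so every phase index satisfies $j\le T$. We have $\det A_1\ge2\lambda^m$ and
$$
\det A_{i+1}=\big(1+\|q_{i+1}\|^2_{A_i^{-1}}\big)\det A_i>2\det A_i .
$$
Bounding the determinant by the trace gives $\det A_j\le(\lambda+jn/m)^m$. Therefore $2^j\le(1+nT^3)^m$. ∎

**Lemma 6 (Bernstein form of Theorem 3.4 in Pinelis, 1994).** *Let $(D_t)$ be a martingale difference sequence in a Hilbert space. Suppose that, almost surely, $\|D_t\|\le\nu$ for all $t$ and the conditional second moments of the $\|D_t\|$ sum to at most $\sigma^2$. Then for every $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*
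$$
\sup_k\Big\|\sum_{t\le k}D_t\Big\|\le\sqrt{2\sigma^2\Lambda}+\tfrac23\nu\Lambda .
$$

## B Proof of Theorem 2 (Robust Search)

### B.1 Running time

The set $Z$ grows in every pass through lines 3–5 of Algorithm 2, so there are at most $n$ passes. Each pass considers at most $n^3$ triples $(u,v,u')$, and each triple makes $O(n^2)$ recursive calls. One call therefore makes $O(n^6)$ recursive calls and does a polynomial amount of other work.

Each recursive call either multiplies $M$ by $1.1$, or divides $M$ by $10$ and decreases $h$ by one. Consider a call that passes line 1 after $j$ steps of the first kind and $i$ steps of the second kind. Then $i\le H-1$ and $1.1^j10^{-i}\Delta<n$. Since $10^{H-1}<n^4$, we get $j<\log_{1.1}(n^5/\Delta)$. The recursion depth is thus $O(\log(n+1/\Delta))$, which proves the time bound.

### B.2 Notation and assumptions

Fix $f\in[0,1]^E$ and assume that all answers satisfy (1). Let $X\in\mathcal P$ be a shortest path under $f$, and let $\pi(v)$ be the distance from $s$ to $v$. Define the reduced costs
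$$
c(u,v)=f(u,v)+\pi(u)-\pi(v),
$$
and extend $c$ additively to paths. Then:

- $c\ge0$ on every edge,
- $c=0$ on the edges of $X$,
- $c(P)=\mathrm{gap}_f(P)\le n$ for every $P\in\mathcal P$.

Throughout this appendix, "cost" means reduced cost.

We call $\mathrm{Route}((L,U,R),h,M)$ *faithful* if the following conditions hold.

- **(F1)** The vertex $a$ precedes $b$ on $X$, and $X[a,b]$ is a route of the frame with at most $2^h$ edges.
- **(F2)** $M\ge10^{-(H-h)}\Delta$.
- **(F3)** $\Gamma:=c(L)+c(R)\le10\cdot13^{H-h}M$.

The top-level call is faithful, so it suffices to prove the following.

**Proposition 2.** *Every faithful call returns a route of cost at most $M$.*

We use induction on the recursion tree. If $h=0$, then $X[a,b]$ is a single edge, and line 1 returns it. If $M\ge n$, then every route satisfies $c(K)\le c(LKR)\le n\le M$.

Now fix a faithful call that passes line 1, and assume that the proposition holds for all of its recursive calls. Choose a vertex $w$ of $X[a,b]$ such that
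$$
X_1=X[a,w]\qquad\text{and}\qquad X_2=X[w,b]
$$
each have at most $2^{h-1}$ edges.

Two kinds of recursive call inherit (F2) and (F3).

- **(R1)** A call with parameters $(h,1.1M)$ whose frame adds at most $M$ to $\Gamma$. Indeed, $\Gamma+M\le10\cdot13^{H-h}\cdot1.1M$.
- **(R2)** A call with parameters $(h-1,M/10)$ whose frame adds at most $3M$ to $\Gamma$. Indeed, $\Gamma+3M\le13^{H-h+1}M=10\cdot13^{H-(h-1)}\cdot M/10$.

### B.3 Comparisons and repairs

**Lemma 7 (Comparisons).** *Let $K$ and $K'$ be routes queried by this call, with $c(K)\le2M$. If the answer for $K'$ is at most the answer for $K$, then $c(K')\le c(K)+0.04M$.*

*Proof.* Since $h\ge1$, we have $13^{H-h}\le16^{H-1}<n^4$. Conditions (F2) and (F3) give $\Delta\le n^4M$ and $\Gamma\le10n^4M$. Hence
$$
\kappa(\Delta+\Gamma+3M)\le14\kappa n^4M=0.02M.\tag{3}
$$
Subtract the constant $f^\star+\Gamma$ from both answers. By (1) and (3), the shifted answer for $K$ is at most $c(K)+0.02M$.

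Put $r=c(K)+0.04M\le3M$ and suppose that $c(K')>r$. By (1) and (3), the shifted answer for $K'$ is at least
$$
(1-\kappa)c(K')-\kappa(\Delta+\Gamma)>r-\kappa(\Delta+\Gamma+r)\ge c(K)+0.02M .
$$
This contradicts the order of the two answers. ∎

**Lemma 8 (Repairs).** *Let $K$ be a route with $c(K)\le3M$.*

*(i) If $z$ is the last vertex along $K$ that lies on $X_1$, then the part of $\mathrm{Head}(K,z)$ from $a$ to $z$ costs at most $0.1M$.*

*(ii) If $z'$ is the first vertex along $K$ that lies on $X_2$, then the part of $\mathrm{Tail}(K,z')$ from $z'$ to $b$ costs at most $0.1M$.*

*Proof.* For (i), the case $z=a$ is trivial. Otherwise, the interior vertices of $X[a,z]$ lie in $U\cap X_1$ and differ from $z$. By the choice of $z$, none of them lies on $K[z,b]$. So $X[a,z]$ is a route of the frame used by $\mathrm{Head}(K,z)$, and it has at most $2^{h-1}$ edges. This frame adds $c(K[z,b])\le3M$ to $\Gamma$. By (R2) the call is faithful, and the induction hypothesis applies.

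For (ii), the case $z'=b$ is trivial. Otherwise, the interior of $X[z',b]$ lies in $U$ and avoids $K[a,z']$, and the same argument applies. ∎

### B.4 Finding a cheap candidate

**Lemma 9.** *When line 6 is reached, $\mathcal C$ contains a route of cost at most $0.96M$.*

*Proof.* Suppose, for a contradiction, that
$$
\text{every route ever placed in }\mathcal C\text{ costs more than }0.96M.\tag{4}
$$
We prove the following claim.

> If all routes kept so far cost at most $1.34M$, then the current pass places in $\mathcal D$ a route that costs at most $1.3M$ and has a vertex outside $Z$.

The claim yields the contradiction. The call in line 2 is faithful by (R1), so the first kept route costs at most $1.1M$. By the claim and Lemma 7, each pass then ends by selecting another route of cost at most $1.34M$. The loop therefore never ends, although it has at most $n$ passes.

We prove the claim in four steps.

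**Step 1: Where a kept route spends its cost.** Let $K$ be a kept route and let $y\in K\cap X_1$. Let $z$ be the last vertex along $K$ on $X_1$, so that $z$ is at or after $y$. Line 3 places $\mathrm{Head}(K,z)$ in $\mathcal C$. By (4), Lemma 8(i) and $c\ge0$,
$$
0.96M<0.1M+c(K[z,b])\le0.1M+c(K[y,b]).
$$
Since $c(K)\le1.34M$, we obtain
$$
y\in K\cap X_1\ \Longrightarrow\ c(K[y,b])>0.86M\ \text{ and }\ c(K[a,y])<0.48M.\tag{5}
$$
The same reasoning with $\mathrm{Tail}$ and Lemma 8(ii) gives
$$
y\in K\cap X_2\ \Longrightarrow\ c(K[a,y])>0.86M\ \text{ and }\ c(K[y,b])<0.48M.\tag{6}
$$
The vertex $w$ lies on both $X_1$ and $X_2$, and the conclusions of (5) and (6) are incompatible. Hence $w\notin Z$.

**Step 2: A frame around the midpoint.** Along $X[a,b]$, let $u$ be the last vertex of $Z$ before $w$, and let $v$ be the first vertex of $Z$ after $w$. Both exist because $a,b\in Z$. Consider the pair $(u,v)$ in line 4, with $P=K_u[a,u]$ and $Q=K_v[v,b]$. Since $u\in X_1$ and $v\in X_2$, (5) and (6) give
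$$
c(P)<0.48M,\qquad c(Q)<0.48M .
$$
If $P$ and $Q$ met, line 4(a) would place a route of cost below $0.96M$ in $\mathcal C$, contrary to (4). So they are disjoint.

Moreover, $Q\cap X_1=\emptyset$. For a vertex $y\in Q\cap X_1$, applying (5) to $K_v$ would give $0.86M<c(K_v[y,b])\le c(Q)$.

Let $e=(u,u')$ be the edge of $X$ that leaves $u$. Then $u'\in X_1$, and every vertex of $X[u',v]$ other than $v$ lies in $U\setminus Z$. Line 4(b) therefore considers $e$, and $X[u',v]$ is a route of the resulting frame $\Phi'$.

**Step 3: An ear.** The frame $\Phi'$ adds $c(P)+c(e)+c(Q)<M$ to $\Gamma$, since $c(e)=0$. By (R1), the call in line 4(b) is faithful. It returns a path $J$ from $u'$ to $v$ with $c(J)\le1.1M$. Every vertex of $J$ other than $v$ lies outside $Z$. The route $K^\circ=PeJQ$ satisfies $c(K^\circ)\le2.06M$.

**Step 4: Repairing both ends.** Let $z$ be the last vertex along $K^\circ$ on $X_1$. Since $u'\in X_1$ and $Q\cap X_1=\emptyset$, the vertex $z$ lies on $J$ and differs from $v$. Thus $z\notin Z$.

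Let $K'=\mathrm{Head}(K^\circ,z)$. By Lemma 8(i),
$$
c(K'[a,z])\le0.1M,\qquad K'[z,b]=J[z,v]\,Q .
$$
In particular, $c(K')\le1.68M$.

Let $z'$ be the first vertex along $K'$ on $X_2$. It comes at or before $v$, because $v\in K'\cap X_2$. Let $K''=\mathrm{Tail}(K',z')$. This route belongs to $\mathrm{Repair}(K^\circ)$, so it is placed in $\mathcal D$ and in $\mathcal C$. By Lemma 8(ii),
$$
c(K'')\le c(K'[a,z'])+0.1M .
$$
If $z'$ came before $z$ on $K'$, we would have $c(K'')\le0.2M$, contrary to (4). Hence $z'$ lies on $J[z,v]$. It follows that $K''$ contains the vertex $z\notin Z$, and that
$$
c(K'')\le0.1M+c(J)+0.1M\le1.3M .
$$
This proves the claim, and with it the lemma. ∎

### B.5 Completing the proof

By Lemmas 9 and 7, line 6 returns a route of cost at most $0.96M+0.04M=M$. This proves Proposition 2. Applied to the top-level call, it shows that EarSearch returns a path with $\mathrm{gap}_f\le\Delta$. ∎

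## C Proof of Theorem 3 (Stochastic Costs)

We use two results of Abbasi-Yadkori et al. (2011), namely their Theorem 2 and Lemma 11. In our notation, they read as follows.

**Lemma 10.** *Suppose that $\|x_t\|^2\le n$ and $\|f\|\le\sqrt m$, and that the noise $\ell_t-\langle f,x_t\rangle$ is conditionally centered and $(n/2)$-subgaussian. Then, with probability at least $1-\delta$,*
$$
|\langle\hat f_t-f,P\rangle|\le w_t(P)\qquad\text{for all }t\le T\text{ and all }P.
$$
*Moreover, $\sum_{t\le T}\|x_t\|^2_{\Sigma_t^{-1}}\le2m\log(1+T)$ always holds.*

The hypotheses hold because paths have fewer than $n$ edges, $f\in[0,1]^E$ and $\ell_t\in[0,n]$. We work on the event of Lemma 10.

**Accuracy of the answers.** We show by induction that $\mathrm{gap}_f(P_k)\le\Delta_k$. This holds for $k=0$ with $\Delta_0=n$. If it holds for $k-1$, then lines 1–2 of Algorithm 3 give
$$
f^\star\le B_k\le\langle f,P_{k-1}\rangle+2\Delta_k\le f^\star+4\Delta_k.\tag{7}
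$$
Consequently, $\langle\hat f_t,P\rangle-w_t(P)-B_k\le\mathrm{gap}_f(P)$ for every $P$. When a query $P$ is answered, its error is therefore at most
$$
w_t(P)\le\kappa\max\{\Delta_k,\mathrm{gap}_f(P)\}.
$$
So (1) holds. If the search finishes before the horizon, Theorem 2 gives $\mathrm{gap}_f(P_k)\le\Delta_k$.

**Regret.** A play in line 1 has $\mathrm{gap}_f(x_t)\le2\Delta_k<2w_t(x_t)$. For a play in line 3, the loop condition and (7) give
$$
\begin{aligned}
\mathrm{gap}_f(x_t)&\le\big(\langle\hat f_t,x_t\rangle-w_t(x_t)-B_k\big)+2w_t(x_t)+4\Delta_k\\
&\le\frac{w_t(x_t)}\kappa+2w_t(x_t)+\frac{4w_t(x_t)}\kappa\le\frac{7w_t(x_t)}{\kappa}.
\end{aligned}
$$
By the second part of Lemma 10,
$$
\sum_{t\le T}\mathrm{gap}_f(x_t)^2\le\frac{98\beta^2m\log(1+T)}{\kappa^2}.
$$
The first bound of the theorem follows from the Cauchy–Schwarz inequality. The second follows from $\mathrm{gap}_f(x_t)\le\mathrm{gap}_f(x_t)^2/\mu$.

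**Running time.** For $t\le T$ we have $\Sigma_t\preceq nT\,I$. Since $\beta\ge\sqrt n$, every path has $w_t(P)\ge1/\sqrt T$. Line 1 can therefore finish only when $\Delta_k\ge1/\sqrt T$. So EarSearch is called $O(\log(nT))$ times, and each call takes time $n^{O(\log(nT))}$. Each query and each play needs only polynomially many further operations. ∎
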